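\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{Filtered AAK approximation of exponential sums\\ with sharp error bounds in $\ell^1$ and $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the error of approximating an exponential sum on $\mathbb N_0$ by a sum of $K$ terms, using the singular values $\sigma_0\ge\sigma_1\ge\dots$ of its Hankel matrix. Plonka and Pototskaia stated the bound $\sigma_K$ in $\ell^1$ and in $\ell^2$. In $\ell^1$ this bound is false. We prove the bound $C\sum_{j\ge K}\sqrt{(j+1)/(j+1-K)}\,\sigma_j$ and show that its weights are optimal up to an absolute constant. For rapidly decaying singular values it lowers the classical order $K\sigma_K$ of Glover, Curtain and Partington to the sharp order $\sqrt K\sigma_K$. In $\ell^2$ we prove the bounds $\sigma_n+\sqrt{\pi(n-K)/(n-l)}\,\sigma_l$ for $l\le K\le n$. They contain the bound $\sigma_K$, improve it by a factor of order up to $\sqrt K$, and are each sharp within a factor $3$. Both results come from applying the AAK theorem to suitably filtered signals.
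\end{abstract}

\section{Introduction}

Superpositions of damped oscillations are a basic model for signals and for impulse responses of stable systems. We study sequences $f=(f_k)_{k=0}^\infty$ of the form
\begin{equation}\label{sum}
f_k=\sum_{j=1}^N a_jz_j^k ,\qquad a_j\in\C\setminus\{0\},\quad 0<|z_j|<1,
\end{equation}
with distinct nodes $z_j$. For $K<N$ let $E_{K,p}(f)$ be the infimum of $\|f-g\|_p$ over all such sums $g$ with at most $K$ terms. The case $p=2$ measures the energy of the error. The case $p=1$ measures the largest output error caused by an input bounded by $1$.

Finding $E_{K,p}(f)$ is a non-convex problem. By contrast, the singular values $\sigma_0\ge\dots\ge\sigma_{N-1}>0=\sigma_N=\dots$ of the Hankel matrix $\Gamma_f=(f_{j+k})_{j,k\ge0}$ come from an eigenvalue problem of size $N$. We therefore ask which error these numbers guarantee for a given number $K$ of terms.

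Using the theory of Adamjan, Arov and Krein (AAK) \cite{AAK}, Plonka and Pototskaia \cite[Theorem 3.2]{PP} stated, under genericity assumptions, that
\begin{equation}\label{old}
E_{K,p}(f)\le\sigma_K\qquad\text{for } p=1,2 .
\end{equation}
For $p=2$ this is correct, and it has remained the standard estimate, see \cite{PP19,LBPR}. The $\ell^2$ problem itself has an AAK-type description \cite{BS}, and lower bounds for its error are given in \cite{BCQ,BBCCZ}. For $p=1$, however, \eqref{old} fails already for $K=0$ and $f_k=z_1^k$, where $\|f\|_1=(1+|z_1|)\sigma_0$. The best valid estimate at order $K$ known to us is due to Glover, Curtain and Partington \cite{GCP}, who work in continuous time. For sequences it reads
\begin{equation}\label{gcp}
E_{K,1}(f)\le 4K\sigma_K+2\sum_{j\ge K}\sigma_j ,
\end{equation}
and it follows by bounding the $\ell^1$ norm of the AAK error by twice the nuclear norm of its Hankel matrix. For balanced truncation see \cite{LamA}.

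\medskip\noindent
\textbf{Contribution of this paper.}
We prove that, with an absolute constant $C$,
\[
E_{K,1}(f)\le C\sum_{j\ge K}\sqrt{\frac{j+1}{j+1-K}}\;\sigma_j,
\qquad
E_{K,2}(f)\le\min_{\substack{l\le K\le n\\ l<n}}\Big(\sigma_n+\sqrt{\pi\,\frac{n-K}{n-l}}\;\sigma_l\Big).
\]
Neither estimate needs additional terms or any assumption on the location or separation of the nodes. The sum in the first estimate never exceeds the right side of \eqref{gcp}. If the neglected singular values decay geometrically, it is smaller by a factor of order $\sqrt K$. The second estimate gives \eqref{old} for $n=K$, and it is smaller by a factor $\sqrt{N/\pi}$ if $K=N-1$ and $\sigma_0=\sigma_{N-1}$. We also prove lower bounds. Up to constants, the first estimate is the best one that is linear in the neglected singular values, and each term of the minimum in the second is sharp.

Our approximants are frequency-weighted Hankel norm approximants, a notion due to Latham and Anderson \cite{LA}. What is new is the choice of the weight, which we call a filter. For $p=1$ the filter has to depend on the nodes of the approximant that it produces, and we find it by a fixed point argument.

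Section 2 fixes notation and collects the results that we quote. Section 3 describes the method and states the theorems. The upper bounds are proved in Section 4, and Section 5 constructs the examples that give the lower bounds.

\section{Preliminaries}

Let $\D$ be the open unit disc and $\T$ the unit circle. Integrals without further specification, and the measure $|F|$ of a set $F\subset\T$, refer to normalised arc length. We identify $x\in\ell^2$ with $x(z)=\sum_kx_kz^k$ in the Hardy space $H^2$. The symbol $\|\cdot\|_p$ denotes the sequence norm, so $\|\cdot\|_2$ is also the norm of $L^2(\T)$. Operator norms refer to $\ell^2$. Singular values are numbered from $0$, and $\sigma_j(f):=\sigma_j(\Gamma_f)$. The letters $c,C$ denote positive absolute constants.

\medskip\noindent
\textbf{Hankel and Toeplitz matrices.}
For $\varphi\in H^\infty$ let $T_\varphi$ be the triangular Toeplitz matrix of multiplication by $\varphi$, and let $S=T_z$ be the shift. The transpose $T_\varphi^T$ multiplies $(\lambda^k)_k$ by $\varphi(\lambda)$, and
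\begin{equation}\label{comm}
\Gamma_fT_\varphi=T_\varphi^T\Gamma_f=\Gamma_{T_\varphi^Tf},\qquad \Gamma_f\varphi=T_\varphi^Tf,\qquad \|f\|_2\le\|\Gamma_f\|\le\|f\|_1 .
\end{equation}

\noindent
\textbf{Blaschke products.}
For $\lambda\in\D$ put
\[
\beta_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z},\qquad \kappa_\lambda(z)=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda z}.
\]
Let $\theta=\beta_{\lambda_1}\cdots\beta_{\lambda_d}$. The space $\cM_\theta=H^2\ominus\theta H^2$ consists of the functions $p/\prod_j(1-\bar\lambda_jz)$ with $\deg p<d$. We write $P_\theta$ for the orthogonal projection onto it. The Takenaka--Malmquist functions $\phi_j=\beta_{\lambda_1}\cdots\beta_{\lambda_{j-1}}\kappa_{\lambda_j}$ form an orthonormal basis of $\cM_\theta$. On $\T$ we have $|\phi_j|=|\kappa_{\lambda_j}|$ and $|\theta'|=\sum_j|\kappa_{\lambda_j}|^2$. We shall also use the identity
\begin{equation}\label{rho}
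\frac{1-2\rho_\alpha\cos\alpha+\rho_\alpha^2}{1-\rho_\alpha^2}=\sin\alpha,\qquad\text{where }\ \rho_\alpha:=\sqrt{\frac{1-\sin\alpha}{1+\sin\alpha}},\quad 0<\alpha\le\frac\pi2 .
\end{equation}

\noindent
\textbf{Sequences of finite rank.}
The rank of $f\in\ell^2$ is the rank of $\Gamma_f$, and $\cE_K$ is the set of sequences of rank at most $K$. We recall the content of Kronecker's theorem \cite[Chapter 1]{Peller}. If $f$ has rank $N$, the monic polynomial $q$ of least degree with $q(S^*)f=0$, its Prony polynomial, has $N$ zeros $z_1,\dots,z_N\in\D$, counted with multiplicity. These are the nodes of $f$. With $B_f=\prod_j\beta_{z_j}$ we have
\[
\ker\Gamma_f=B_fH^2,\qquad \cR_f:=\operatorname{ran}\Gamma_f=\ker q(S^*),\qquad f(z)=\frac{p(z)}{\prod_j(1-z_jz)},\quad\deg p<N.
\]
Moving the nodes slightly shows that sums \eqref{sum} with at most $K$ terms are dense in $\cE_K$ in the $\ell^1$ norm. Hence $E_{K,p}(f)$ is the $\ell^p$ distance from $f$ to $\cE_K$, and we may allow multiple nodes and the node $0$.

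\medskip\noindent
\textbf{Three known theorems.}

\begin{theorem}[{\cite{AAK}, \cite[Chapter 4]{Peller}}]\label{aak}
If $\Gamma_f$ is compact and $K\ge0$, there is exactly one $A_Kf\in\cE_K$ with $\|\Gamma_f-\Gamma_{A_Kf}\|=\sigma_K(f)$.
\end{theorem}

Taking the Blaschke product of $A_Kf$, with further factors if necessary, we obtain a Blaschke product $b$ with
\begin{equation}\label{aakb}
\deg b=K,\qquad\|\Gamma_fT_b\|\le\sigma_K(f).
\end{equation}

\begin{theorem}[Bonsall \cite{Bonsall}, with the constant of Treil \cite{Treil}]\label{rkt}
Every bounded Hankel matrix satisfies $\|\Gamma\|\le2\sqrt{\ee}\,\sup_{\lambda\in\D}\|\Gamma\kappa_\lambda\|_2$.
\end{theorem}

\begin{theorem}[Kakutani, Fan, Glicksberg \cite{Gl}]\label{kfg}
Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space. If $F$ assigns to each $x\in X$ a nonempty convex subset of $X$ and has closed graph, then $x\in F(x)$ for some $x$.
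\end{theorem}

\section{Sparse approximation by filtered AAK reduction}

Let $f$ have rank $N$. For $\varphi\in H^\infty$ let $D_\varphi$ be the restriction of $T_\varphi^T$ to $\cR_f$. This is the matrix function $\varphi(S^*|_{\cR_f})$, with eigenvalues $\varphi(z_j)$. A \emph{filter} is a function $\chi\in H^\infty$ without zeros in $\D$. For a filter, $D_\chi$ is invertible.

\medskip\noindent
\textbf{Filtered AAK reduction.}

\noindent\textbf{Input:} $f$ of rank $N$, an integer $0\le K<N$ and a filter $\chi$.
\begin{enumerate}
\item Form $f^\chi:=D_\chi^{-1}f$. For a sum \eqref{sum} this replaces $a_j$ by $a_j/\chi(z_j)$.
\item Compute the AAK approximant $A_Kf^\chi$.
\item Undo the first step by setting $g:=T_\chi^TA_Kf^\chi$.
\end{enumerate}
\textbf{Output:} $g\in\cE_K$. By \eqref{comm}, the sequence $v=f^\chi-A_Kf^\chi$ satisfies
\begin{equation}\label{err}
f-g=T_\chi^Tv=\Gamma_v\chi,\qquad\Gamma_{f-g}=\Gamma_vT_\chi,\qquad\|\Gamma_v\|=\sigma_K(f^\chi).
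\end{equation}

The choice $\chi=1$ gives the approximant behind \eqref{old}. Finitely many reductions with other filters give our first theorem, and a single reduction with a rational filter of degree at most one gives the second. In both, $f$ has rank $N$, $0\le K<N$ and $\sigma_j=\sigma_j(f)$.

\begin{theorem}\label{one}
There is $g\in\cE_K$ with $\|f-g\|_2\le\|\Gamma_{f-g}\|\le51\sigma_K$ and
\begin{equation}\label{l1}
\|f-g\|_1\le C\sum_{j=K}^{N-1}\omega_j\sigma_j,\qquad \omega_j:=\sqrt{\frac{j+1}{j+1-K}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{two}
For all integers $0\le l\le K\le n$ with $l<n$ there is $g\in\cE_K$ with
\begin{equation}\label{l2}
\|f-g\|_2\le\sigma_n+\sqrt{\pi\delta}\;\sigma_l,\qquad\delta:=\frac{n-K}{n-l}.
\end{equation}
\end{theorem}

The corresponding lower bounds are as follows.

\begin{theorem}\label{low}
\textup{(1)} Let $0\le K<N$ and $s_K\ge\dots\ge s_{N-1}>0$. There is a sum $f$ of the form \eqref{sum} with $\sigma_j(f)\le s_j$ for $K\le j<N$ and
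\[
E_{K,1}(f)\ge c\Big(\sum_{j=K}^{N-1}s_j+\sqrt K\Big(\sum_{j=K}^{N-1}s_j^2\Big)^{1/2}\Big).
\]
\textup{(2)} Let $l,K,n,\delta$ be as in Theorem \ref{two} and $s_l\ge s_n>0$. The supremum of $E_{K,2}(f)$ over all sums \eqref{sum}, of any length, with $\sigma_l(f)\le s_l$ and $\sigma_n(f)\le s_n$ is at least $\max\{s_n,\sqrt\delta\,s_l\}$. Thus \eqref{l2} is sharp within the factor $1+\sqrt\pi<3$.
\end{theorem}

Since the $\omega_j$ are non-increasing and $\sum_{i=1}^m i^{-1/2}\le2\sqrt m$, we have
\begin{equation}\label{om}
\sqrt{n(n-K)}\le\sum_{j=K}^{n-1}\omega_j\le2\sqrt{n(n-K)},\qquad n\ge K .
\end{equation}

\begin{remarks}
1. For $N=K+1$, the supremum of $E_{K,1}(f)/\sigma_K$ is of exact order $\sqrt{K+1}$. The same holds for the class of sums with $\sigma_{K+j}\le q^j\sigma_K$, where $q<1$ is fixed. In particular, no constant factor repairs \eqref{old} for $p=1$.

2. The weights $\omega_j$ are optimal. Suppose that $w_j\ge0$ and that $E_{K,1}(f)\le\sum_{j\ge K}w_j\sigma_j(f)$ for all sums $f$. Theorem \ref{low}(1) with all $s_j=1$, together with \eqref{om}, gives $\sum_{j=K}^{n-1}w_j\ge c\sum_{j=K}^{n-1}\omega_j$ for every $n$. Summation by parts yields $\sum w_j\sigma_j\ge c\sum\omega_j\sigma_j$ for every $f$.

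3. We have $\omega_j\le\sqrt2$ for $j\ge2K$, and $\sum_{j=K}^{2K-1}\omega_j^2\le CK\log(K+2)$. By the Cauchy--Schwarz inequality, Theorems \ref{one} and \ref{low}(1) therefore differ by at most a factor $C\sqrt{\log(K+2)}$ for each individual sequence $(s_j)$. We do not know whether a nonlinear bound can remove this factor. We also note that the constant in \eqref{l1} is large and that the proof gives no efficient way of finding the filters. The filter for \eqref{l2} is explicit.

4. Let $(\gamma_j)$ be the greatest convex minorant of $(\sigma_j^2)_{j=0}^N$. Then
\[
E_{K,2}(f)^2\le5\gamma_K .
\]
Indeed, $\gamma_K=\delta\sigma_l^2+(1-\delta)\sigma_n^2$ for suitable $l,n$. If $\delta\ge1/5$, then $\sigma_K^2\le\sigma_l^2\le5\gamma_K$. Otherwise the square of the bound \eqref{l2} is at most $(\pi+(1-\delta)^{-1})\gamma_K\le5\gamma_K$.
\end{remarks}

\section{Construction of the filters}

For Theorem \ref{one} we need a filter with two competing properties. It must be large enough to keep $\sigma_K(f^\chi)$ comparable to $\sigma_K(f)$. It must also be small near those nodes, old or new, that would spread the error over a long time. We first make both requirements precise and then satisfy them together.

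\subsection{Basic properties of filtered Hankel matrices}

The first lemma turns the small singular values of $\Gamma_f$ into the large singular values of another Hankel matrix.

\begin{lemma}\label{dual}
Let $f$ have rank $N$. There is a Hankel matrix $H$ of rank $N$ such that, for every filter $\chi$ and $0\le K<N$,
\[
\sigma_K(f^\chi)\,\sigma_{N-K-1}(HT_\chi)=1 .
\]
\end{lemma}

\begin{proof}
Let $B=B_f$ and $y=(\overline{B_{k+1}})_{k\ge0}$. The entries of $\Gamma_yx$ are the Fourier coefficients of negative index of $\bar Bx$, so $\|\Gamma_yx\|_2=\|P_Bx\|_2$. Thus $y$ has the same nodes as $f$, and $\Gamma_y$ is a partial isometry with range $\cR_f$. Choose $\varphi\in\cM_B$ with $f=\Gamma_y\varphi=D_\varphi y$. Then $\Gamma_f=D_\varphi\Gamma_y$, so $D_\varphi$ is invertible. Let $H$ be the Hankel matrix of $D_\varphi^{-1}y$. By \eqref{comm},
\[
\Gamma_{f^\chi}=D_\chi^{-1}D_\varphi\Gamma_y,\qquad HT_\chi=D_\chi D_\varphi^{-1}\Gamma_y .
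\]
The nonzero singular values of these matrices are those of $D_\chi^{-1}D_\varphi$ and $D_\chi D_\varphi^{-1}$. These two operators on $\cR_f$ are inverse to each other, because $D_\chi$ and $D_\varphi$ commute.
\end{proof}

\noindent
\textbf{Filters that preserve large singular values.}
For $0\le u\in L^1(\T)$ let
\[
\chi_u=\ee^{-\psi},\qquad\psi(z)=\int\frac{\zeta+z}{\zeta-z}\,u(\zeta).
\]
This is a filter with $|\chi_u|=\ee^{-u}\le1$ almost everywhere on $\T$. We fix $\eps=1/1200$. The greedy choice of points in the next proof resembles the adaptive Fourier decomposition of Qian and Wang \cite{QW}.

\begin{lemma}\label{wit}
Let $H$ be a bounded Hankel matrix of finite rank at least $m\ge1$. There is a Blaschke product $\theta$ with $1\le\deg\theta\le129m$ and the following property. If $0\le u\in L^1(\T)$ and
\begin{equation}\label{small}
\int u|x|^2\le\eps\|x\|_2^2\qquad\text{for all }x\in\cM_\theta,
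\end{equation}
then $\sigma_{m-1}(HT_{\chi_u})\ge\sigma_{m-1}(H)/25$.
\end{lemma}

\begin{proof}
1. Normalise $\sigma_{m-1}(H)=1$. We construct $\theta$ with
\begin{equation}\label{theta}
\|HT_\theta\|\le1,\qquad\sigma_{m-1}(HP_\theta)\ge1/12 .
\end{equation}
By \eqref{aakb} there is $\theta_0$ of degree $m-1$ with $\|HT_{\theta_0}\|\le1$. Put $L=128m$. As long as $j<L$ and $\|HT_{\theta_j}\|>1/2$, Theorem \ref{rkt} applied to the Hankel matrix $HT_{\theta_j}$ provides $\lambda_j$ with $\|H(\theta_j\kappa_{\lambda_j})\|_2\ge1/8$, and we set $\theta_{j+1}=\theta_j\beta_{\lambda_j}$. Let $\theta$ be the last product obtained. Since $\theta_0$ divides $\theta$, we have $\|HT_\theta\|\le1$.

If $\|HT_\theta\|\le1/2$, then $\|H-HP_\theta\|\le1/2$ and $\sigma_{m-1}(HP_\theta)\ge1/2$. Otherwise we have $L$ orthonormal vectors $\theta_j\kappa_{\lambda_j}$ in $\cM_\theta\cap\theta_0H^2$. The restriction $Z$ of $H$ to their span has norm at most $1$. Its Hilbert--Schmidt norm therefore satisfies
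\[
2m=L/64\le\|Z\|_{\rm HS}^2\le m-1+L\,\sigma_{m-1}(Z)^2 .
\]
Hence $\sigma_{m-1}(HP_\theta)\ge\sigma_{m-1}(Z)\ge128^{-1/2}>1/12$. This proves \eqref{theta}, which also forces $\deg\theta\ge m$.

2. Let $\chi=\chi_u=\ee^{-\psi}$ and $S_\theta=P_\theta S|_{\cM_\theta}$. The spectrum of $S_\theta$ lies in $\D$, and $\varphi(S_\theta)=P_\theta T_\varphi|_{\cM_\theta}$ for $\varphi\in H^\infty$. Apply this to $\varphi(z)=\psi(\rho z)$ and let $\rho\uparrow1$. Since the elements of $\cM_\theta$ are bounded, we obtain
\[
\operatorname{Re}\langle\psi(S_\theta)x,x\rangle=\int u|x|^2\le\eps\|x\|_2^2,\qquad x\in\cM_\theta .
\]
Consequently $\chi(S_\theta)^{-1}=\exp\psi(S_\theta)$ has norm at most $\ee^\eps$.

3. By \eqref{theta}, $\|Hx\|_2\ge\|x\|_2/12$ on an $m$-dimensional subspace of $\cM_\theta$. For $x$ in this subspace put $y=\chi(S_\theta)^{-1}x$. Then $\chi y=x+x'$ with $x'\in\theta H^2$, and
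\[
\|x'\|_2^2=\|\chi y\|_2^2-\|x\|_2^2\le(\ee^{2\eps}-1)\|x\|_2^2\le\|x\|_2^2/24^2 .
\]
Therefore $\|HT_\chi y\|_2\ge\|Hx\|_2-\|x'\|_2\ge\|x\|_2/24\ge\|y\|_2/25$. The vectors $y$ fill an $m$-dimensional space, and the assertion follows.
\end{proof}

\noindent
\textbf{Filters that make the error small in $\ell^1$.}
We need a pointwise estimate for polynomial approximation of Blaschke products.

\begin{lemma}\label{jack}
For every nonconstant finite Blaschke product $\Theta$ and every $k\ge0$ there is a polynomial $p$ of degree at most $k$ with
\[
|\Theta-p|\le\min\Big\{2,\ \frac{2\pi|\Theta'|}{k+2}\Big\}\qquad\text{on }\T .
\]
\end{lemma}

\begin{proof}
For $\zeta\in\T$ and $w\in\D$, Julia's inequality states that
\[
\frac{|\Theta(\zeta)-\Theta(w\zeta)|^2}{1-|\Theta(w\zeta)|^2}\le|\Theta'(\zeta)|\,\frac{|1-w|^2}{1-|w|^2}.
\]
(It is the Cauchy--Schwarz inequality for the reproducing kernels of $\cM_\Theta$ at $\zeta$ and $w\zeta$.) Since $1-|\Theta(w\zeta)|^2\le2|\Theta(\zeta)-\Theta(w\zeta)|$, it implies
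\begin{equation}\label{julia}
|\Theta(\zeta)-\Theta(w\zeta)|\le2|\Theta'(\zeta)|\,\frac{|1-w|^2}{1-|w|^2}.
\end{equation}
Put $\alpha=\pi/(k+2)$. Let $J(\xi)$ be the Fej\'er--Korovkin kernel, that is, $|\sum_{j=0}^k\sin((j+1)\alpha)\xi^j|^2$ normalised by $\int J=1$. It satisfies $\int J(\xi)\operatorname{Re}\xi=\cos\alpha$. Integrating over $\xi\in\T$, define $p(\zeta)=\int\Theta(\rho_\alpha\xi\zeta)J(\xi)$. This is a polynomial of degree at most $k$ with $|p|\le1$ on $\T$. By \eqref{julia} and \eqref{rho}, $|\Theta-p|\le2|\Theta'|\sin\alpha$.
\end{proof}

For a Blaschke product $\theta$ of degree $d\ge1$ with basis $\phi_1,\dots,\phi_d$ of $\cM_\theta$, let $\mathcal Q$ be the compact convex set of positive semidefinite $d\times d$ matrices of trace $1$. Put
\[
W_Q=\sum_{j,k=1}^dQ_{jk}\,\phi_j\overline{\phi_k}\ge0\quad\text{on }\T,\qquad Q\in\mathcal Q .
\]
The matrices of rank one give exactly the functions $|x|^2$ with $x\in\cM_\theta$ and $\|x\|_2=1$.

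\begin{lemma}\label{loc}
Let $Q\in\mathcal Q$, $M>0$ and $W=M(1+W_Q)$. Let $\Theta$ be a nonconstant finite Blaschke product, and let $\chi$ be a filter with $|\chi|\le1$ and $|\chi\Theta'|\le W$ almost everywhere on $\T$. If $v$ has finite rank and $\Gamma_vT_\Theta=0$, then
\[
\|T_\chi^Tv\|_1\le56\pi\sqrt{Md}\;\|\Gamma_v\| .
\]
\end{lemma}

\begin{proof}
1. Let $e=T_\chi^Tv$, and take $p$ from Lemma \ref{jack}. On $\T$, the function $z^k\bar p$ agrees with a polynomial. Since $\Gamma_v$ vanishes on $\Theta H^2$,
\[
(e_{k+j})_{j\ge0}=\Gamma_v(\chi z^k)=\Gamma_v\big(\chi z^k(1-\Theta\bar p)\big).
\]
The $\ell^2$ norm of this tail is thus at most $\|\Gamma_v\|\,\|\chi(\Theta-p)\|_2$. As in Bernstein's theorem on absolutely convergent Fourier series, we apply the Cauchy--Schwarz inequality to the block of $2^i$ entries starting at $k=2^i-1$, and sum over $i$. This gives
\begin{equation}\label{dyad}
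\|e\|_1\le2\pi\|\Gamma_v\|\sum_{i\ge0}2^{i/2}\big\|\min\{1,2^{-i}W\}\big\|_2 .
\end{equation}

2. We use the Lorentz norm $\|y\|_{2,1}=\int_0^\infty|\{|y|>s\}|^{1/2}\,ds$. It equals $\frac12\int_0^1y^*(t)t^{-1/2}dt$, where $y^*$ is the decreasing rearrangement of $|y|$, and so it satisfies the triangle inequality. Write
\[
\min\{1,2^{-i}W\}=\int_0^{2^{i/2}}2^{1-i}s\,\mathbf 1_{\{\sqrt W>s\}}\,ds .
\]
For each $s>0$, the sum of $2^{1-i/2}s$ over all $i$ with $2^{i/2}\ge s$ is at most $2/(1-2^{-1/2})<7$. By Minkowski's inequality, the sum in \eqref{dyad} is at most $7\|\sqrt W\|_{2,1}$.

3. Let $\lambda\in\D$ and $a=1-|\lambda|$. At angular distance $t\in(0,\pi]$ from $\lambda$ we have $|\kappa_\lambda|\le\sqrt{2a}\,\min\{1/a,\pi/t\}$. Hence
\[
\|\kappa_\lambda\|_{2,1}\le\int_0^{\sqrt{2/a}}\big(\sqrt{2a}/s\big)^{1/2}ds=2\sqrt2 .
\]
From $|Q_{jk}|^2\le Q_{jj}Q_{kk}$ we get $\sqrt{W_Q}\le\sum_j\sqrt{Q_{jj}}\,|\kappa_{\lambda_j}|$, where the $\lambda_j$ are the zeros of $\theta$. Since $\sum_j\sqrt{Q_{jj}}\le\sqrt d$, we conclude that $\|\sqrt W\|_{2,1}\le\sqrt M(1+2\sqrt{2d})\le4\sqrt{Md}$.
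\end{proof}

\subsection{Proof of the $\ell^1$ estimate}

In Lemma \ref{loc}, the product $\Theta$ has to contain the nodes of $A_Kf^\chi$, and these depend on $\chi$. The fixed point theorem removes this circularity.

\begin{theorem}\label{block}
Let $f$ have rank $N$ and $0\le K<N$. There is $g\in\cE_K$ with
\[
\|\Gamma_{f-g}\|\le25\,\sigma_K(f),\qquad\|f-g\|_1\le C\sqrt{N(N-K)}\;\sigma_K(f).
\]
\end{theorem}

\begin{proof}
1. Take $H$ from Lemma \ref{dual}, and $\theta$ from Lemma \ref{wit} with $m=N-K$. Put $M=2N/\eps$. For $w\in\overline\D{}^K$ (a single point if $K=0$) and $Q\in\mathcal Q$, define on $\T$
\[
\Psi_w=|B_f'|+\sum_{j:\,|w_j|<1}|\kappa_{w_j}|^2,\qquad u_{w,Q}=\log\Big(1+\frac{\Psi_w}{M(1+W_Q)}\Big).
\]
Since $\int\Psi_w\le2N$ and $\log(1+t)\le\min\{t,\sqrt t\}$, we have
\begin{equation}\label{budget}
\int u_{w,Q}W_Q\le\frac{2N}M=\eps,\qquad\int u_{w,Q}^2\le\eps .
\end{equation}
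Along a convergent sequence of parameters $(w,Q)$, the functions $u_{w,Q}$ converge to the function of the limit parameter at all but finitely many points of $\T$. They are bounded in $L^2$, so $(w,Q)\mapsto u_{w,Q}$ is continuous with values in $L^1(\T)$.

2. Let $\mathcal P$ be the set of probability measures on $\overline\D{}^K$ with the weak-$*$ topology. The set $X=\mathcal P\times\mathcal Q$ is compact, convex and metrisable. For $\xi=(\mu,Q)\in X$ put
\[
u_\xi=\int u_{w,Q}\,d\mu(w),\qquad\chi_\xi=\chi_{u_\xi},\qquad h_\xi=A_Kf^{\chi_\xi}.
\]
By step 1, $\xi\mapsto\int u_\xi\varphi$ is continuous for every bounded measurable $\varphi$. So $\chi_\xi(z)$ is continuous in $\xi$ for each $z\in\D$. As $|\chi_\xi|\le1$, the continuity is locally uniform in $z$. Hence $f^{\chi_\xi}$ varies continuously in the finite-dimensional space $\cR_f$.

Each entry of $h_\xi$ is also continuous in $\xi$. Indeed, if $\xi_i\to\xi$, the sequences $h_{\xi_i}$ are bounded in $\ell^2$. Any entrywise limit point $h$ lies in $\cE_K$ and satisfies $\|\Gamma_{f^{\chi_\xi}}-\Gamma_h\|\le\sigma_K(f^{\chi_\xi})$. The uniqueness in Theorem \ref{aak} gives $h=h_\xi$.

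3. The set
\[
Z_\xi=\Big\{w\in\overline\D{}^K:\ \prod_{j=1}^K(S^*-w_j)\,h_\xi=0\Big\}
\]
is closed and nonempty. It consists of the tuples that contain the nodes of $h_\xi$ with their multiplicities. Let $F(\xi)$ be the set of pairs $(\mu',Q')\in X$ such that $\mu'(Z_\xi)=1$ and $Q'$ maximises $\int u_\xi W_{Q'}$ over $\mathcal Q$. This set is nonempty and convex. The first condition says that, for every $k$,
\[
\int\Big|\Big(\prod_{j=1}^K(S^*-w_j)h_\xi\Big)_k\Big|\,d\mu'(w)=0 .
\]
These integrals and $\int u_\xi W_{Q'}$ are jointly continuous in $(\xi,\mu',Q')$ by step 2. So $F$ has closed graph, and Theorem \ref{kfg} gives $\xi=(\mu,Q)\in F(\xi)$. Write $u,\chi,h$ for $u_\xi,\chi_\xi,h_\xi$.

4. Integrating \eqref{budget} with respect to $\mu$ gives $\int uW_Q\le\eps$. Since $Q$ is a maximiser, \eqref{small} holds. Lemma \ref{wit}, and Lemma \ref{dual} for the filters $\chi$ and $1$, now give
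\[
\sigma_K(f^\chi)\le25\,\sigma_K(f).
\]
Let $\Theta=B_fB_h$ and $W=M(1+W_Q)$. For $w\in Z_\xi$ we have $\Psi_w\ge|\Theta'|$. As $\mu(Z_\xi)=1$, it follows that $u\ge\log(1+|\Theta'|/W)$, and so $|\chi\Theta'|\le W$. Moreover, $v=f^\chi-h$ satisfies $\Gamma_vT_\Theta=0$. Both assertions for $g=T_\chi^Th$ now follow from \eqref{err} and Lemma \ref{loc}, because $M=2400N$ and $d\le129(N-K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
We remove the singular values in groups, starting with the smallest. Put $t_i=51^{-i}\sigma_K$, and let $n_i$ be the least integer $n\ge K$ with $\sigma_n\le t_i$. Then $n_0=K$, and $n_L=N$ for some $L$. Starting from $g^{(L)}=f$, we construct $g^{(i)}\in\cE_{n_i}$ for $i=L-1,\dots,0$ such that
\[
\|\Gamma_{f-g^{(i)}}\|\le51t_i,\qquad\|g^{(i+1)}-g^{(i)}\|_1\le Ct_i\sqrt{n_{i+1}(n_{i+1}-K)} .
\]
If $g^{(i+1)}\in\cE_{n_i}$, take $g^{(i)}=g^{(i+1)}$. Otherwise apply Theorem \ref{block} to $g^{(i+1)}$, with $n_i$ in place of $K$. Since
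\[
\sigma_{n_i}(g^{(i+1)})\le\sigma_{n_i}+51t_{i+1}\le2t_i ,
\]
we obtain the second inequality, and also $\|\Gamma_{f-g^{(i)}}\|\le t_i+50t_i$.

Let $g=g^{(0)}$. If $K\le j<n_{i+1}$, then $\sigma_j>t_{i+1}$, that is, $t_i<51\sigma_j$. Using \eqref{om}, we get
\[
\|f-g\|_1\le C\sum_{i<L}t_i\sum_{j=K}^{n_{i+1}-1}\omega_j\le C\sum_{j=K}^{N-1}\omega_j\sum_{i:\,t_i<51\sigma_j}t_i\le53C\sum_{j=K}^{N-1}\omega_j\sigma_j .\qedhere
\]
\end{proof}

\subsection{Proof of the $\ell^2$ estimate}

The unitary extension of the shift in step 1 below is the device that underlies Szeg\H o quadrature, see \cite{JNT}.

\begin{proof}[Proof of Theorem \ref{two}]
Put $r=n-K$, $d=n-l$ and $\alpha=\pi r/d$. If $r=0$ or $\alpha\ge1$, then $g=A_Kf$ suffices. Assume therefore $0<\alpha<1$, so that $1\le r<d$.

1. By \eqref{aakb} there are Blaschke products $b$ and $B$, of degrees $l$ and $n$, with $\|\Gamma_fT_b\|\le\sigma_l$ and $\|\Gamma_fT_B\|\le\sigma_n$. Let $h$ be the numerator of $b$ divided by the denominator of $B$. Then
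\[
V:=\cM_B\cap bH^2=\{hp:\deg p<d\}.
\]
The shift maps the hyperplane $V_0=\{hp:\deg p<d-1\}$ isometrically into $V$. Extend this map to a unitary operator $U$ on $V$, and order the $d$ eigenvalues of $U$ cyclically, with multiplicity. The $d$ arcs from an eigenvalue to its $r$-th successor have total length $2\pi r$. So some closed arc $I$ of length $2\alpha$ contains at least $r+1$ eigenvalues.

Let $Y$ be the intersection of $V_0$ with the spectral subspace of $U$ for $I$. Then $\dim Y\ge r$. For $y\in Y$ and any polynomial $p$ of degree at most $1$ we have $py=p(U)y\in V$.

2. Let $\lambda$ be $\rho_\alpha$ times the midpoint of $I$, and let $\tau=\sqrt{\sin\alpha}$. By \eqref{rho}, $|\kappa_\lambda|^2\ge\tau^{-2}$ on $I$. Put $s=\sigma_n+(\sqrt\alpha-\tau)\sigma_l>\sigma_n$ and $p_2=1-\bar\lambda z$. By the Fej\'er--Riesz theorem there is a polynomial $p_1$ of degree at most $1$, without zeros in $\overline\D$, such that the filter $\chi=p_1/p_2$ satisfies
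\[
|\chi|^2=s+\tau\sigma_l|\kappa_\lambda|^2\quad\text{on }\T .
\]
Thus $\|\chi\|_2^2=s+\tau\sigma_l$, $|\chi|^2\ge s$ on $\T$, and $|\chi|^2\ge\sigma_l/\tau$ on $I$. Also $\Gamma_{f^\chi}=\Gamma_fT_{1/\chi}$.

3. Let $x=p_1y$ with $y\in Y$. Then $x/\chi=p_2y\in bH^2$, and the spectral theorem for $U$ gives
\[
\|\Gamma_{f^\chi}x\|_2\le\sigma_l\|p_2(U)y\|_2\le\sigma_l\sqrt{\tau/\sigma_l}\,\|p_1(U)y\|_2=\sqrt{\tau\sigma_l}\,\|x\|_2 .
\]
For $x'\in BH^2$ we have $\|\Gamma_{f^\chi}x'\|_2\le\sigma_n\|x'/\chi\|_2\le\sqrt s\,\|x'\|_2$. The spaces $p_1Y\subset\cM_B$ and $BH^2$ are orthogonal, and their sum has codimension at most $n-r=K$. By the Cauchy--Schwarz inequality and the min-max principle, $\sigma_K(f^\chi)\le\sqrt{s+\tau\sigma_l}$. Finally, \eqref{err} gives
\[
\|f-g\|_2\le\sigma_K(f^\chi)\|\chi\|_2\le s+\tau\sigma_l=\sigma_n+\sqrt\alpha\,\sigma_l .\qedhere
\]
\end{proof}

\section{Extremal examples}

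We now prove Theorem \ref{low}. Both $\sigma_j$ and $E_{K,p}$ are continuous on $\ell^1$. By the density statement in Section 2, it is enough to construct sequences of finite rank, possibly with multiple or zero nodes, for which the bounds on the singular values are strict. We write $[x,y]=\sum_kx_ky_k$. Both examples contain a very large component, which any good approximant has to reproduce.

\begin{lemma}\label{large}
Let $y$ have rank $l\ge0$, let $b=B_y$, and let $h$ have finite rank. For $j\ge0$ and $p\in\{1,2\}$,
\begin{align}
\limsup_{t\to\infty}\sigma_{l+j}(ty+h)&\le\sigma_j(T_{b^2}^Th),\label{lim1}\\
\liminf_{t\to\infty}E_{l+j,p}(ty+h)&\ge\inf\{\|e\|_p:\ T_{b^2}^T(h-e)\in\cE_j\}.\label{lim2}
\end{align}
\end{lemma}

\begin{proof}
Let $R$ be the unitary matrix whose columns are an orthonormal basis of $\cM_b$, followed by $b,zb,z^2b,\dots$. Since $\Gamma_y$ is symmetric with kernel $bH^2$,
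\[
R^T\Gamma_{ty+h}R=\begin{pmatrix}tG+G'&X^T\\X&\Gamma_{T_{b^2}^Th}\end{pmatrix},
\]
where $G$ is an invertible $l\times l$ matrix and $G,G',X$ do not depend on $t$. Replacing the lower right block by $X(tG+G')^{-1}X^T=O(1/t)$ produces a matrix of rank $l$. This proves \eqref{lim1}.

The errors in \eqref{lim2} are at most $\|h\|_p$. Choose $t_i\to\infty$ and $e^{(i)}$ with $t_iy+h-e^{(i)}\in\cE_{l+j}$, such that $\|e^{(i)}\|_p$ tends to the lower limit and $e^{(i)}$ converges weakly in $\ell^2$ to some $e$. Then $\|e\|_p$ is at most the lower limit. Each entry of $R^T\Gamma_{h-e^{(i)}}R$ has the form $[h-e^{(i)},\varphi]$ with a fixed $\varphi\in H^\infty$, and so it converges.

Consider a minor of $R^T\Gamma_{t_iy+h-e^{(i)}}R$ formed from the first $l$ rows and columns and any $j+1$ further rows and columns. It vanishes. Divide its first $l$ rows by $t_i$ and pass to the limit. As $\det G\ne0$, every minor of order $j+1$ of the Hankel matrix of $T_{b^2}^T(h-e)$ vanishes. This proves \eqref{lim2}.
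\end{proof}

The next lemma adapts a test function of Szehr and Zarouf \cite{SZ}, who showed that the coefficients of $(1-z^2)\beta_r^n$ are $O(n^{-1/2})$ for fixed $r\in(0,1)$. We need a version that is uniform as $r\to1$.

\begin{lemma}\label{vdc}
Let $1/2\le r<1$, $n\ge0$ and $\eta_r=(1-\beta_r^2)\beta_r'$. Then $(1-r^2)\eta_r(r)=1$, and all Taylor coefficients of $\beta_r^{2n}\eta_r$ have modulus at most $C/\sqrt{n+1}$.
\end{lemma}

\begin{proof}
With $a=1-r^2$ we have $\eta_r(z)=a^2(1-z^2)/(1-rz)^4$, which gives the first claim. On $\T$ we have $|\eta_r|\le2|\beta_r'|$. Hence $a|\eta_r|\le8$ and $\int|\eta_r|\le2$, and the latter settles $n=0$.

Let $n\ge1$ and write $\beta_r(\ee^{\ii t})=\ee^{\ii\phi(t)}$, so that $\phi'(t)=a/|1-r\ee^{\ii t}|^2$. The $k$-th coefficient is
\[
\frac1{2\pi}\int_{-\pi}^\pi\eta_r(\ee^{\ii t})\ee^{\ii\Phi(t)}dt,\qquad\Phi(t)=2n\phi(t)-kt,\qquad|\Phi''|=\frac{2nr}a|\eta_r| .
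\]
Since $\eta_r$ has degree at most $4$, we can split $[-\pi,\pi]$ into at most $C$ intervals on which $|\eta_r|$, $\operatorname{Re}\eta_r$ and $\operatorname{Im}\eta_r$ are monotone. In each of them consider the subintervals where $2^{-j}<a|\eta_r|\le2^{1-j}$, for $j\ge-2$. There $|\Phi''|\ge n2^{-j}a^{-2}$, while the supremum of $|\eta_r|$ and the variation of $\eta_r$ are at most $C2^{-j}/a$. Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} bounds the integral over such a subinterval by
\[
C(\inf|\Phi''|)^{-1/2}\big(\sup|\eta_r|+\operatorname{Var}\eta_r\big)\le C2^{-j/2}n^{-1/2}.
\]
Summation over $j$ completes the proof.
\end{proof}

\noindent
\textbf{Example 1 (proof of Theorem \ref{low}(1)).}
Here $j$ runs from $K$ to $N-1$. Choose integers $n_j\ge\lfloor Ks_j^2/\sum_is_i^2\rfloor$ with $\sum_jn_j=K$. Then
\begin{equation}\label{alloc}
\sum_js_j\sqrt{n_j+1}\ge\max\Big\{\sum_js_j,\ \sqrt K\Big(\sum_js_j^2\Big)^{1/2}\Big\}.
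\end{equation}

1. We choose points $1/2\le r_K<\lambda_K<r_{K+1}<\dots<\lambda_{N-1}<1$ and integers $0=L_K<\dots<L_N$. With $b_j=\beta_{r_j}^{n_j}$ and $U_j=\cM_{b_j^2\beta_{\lambda_j}}$, we require:
\begin{itemize}
\item[(a)] every $x\in U_j$ has at least $3/4$ of its $\ell^1$ norm in the entries $L_j\le k<L_{j+1}$;
\item[(b)] $|\langle\kappa_{\lambda_i},\kappa_{\lambda_j}\rangle|\le1/N$ for $i<j$;
\item[(c)] $(1-\lambda_j^2)\eta_{r_j}(\lambda_j)\ge1/2$.
\end{itemize}
This can be done inductively. Expanding $x\in U_j$ in the Takenaka--Malmquist basis gives
\[
|x_k|\le\int|x|\le\sqrt{2K+1}\,\|x\|_1\sup_{r_j\le\lambda<1}\int|\kappa_\lambda| ,
\]
and the supremum tends to $0$ as $r_j\to1$. For $r_j$ close to $1$ and any $\lambda_j\in(r_j,1)$, the entries before $L_j$ therefore carry at most $1/8$ of the norm, and (b) holds. By Lemma \ref{vdc}, (c) holds if $\lambda_j$ is close to $r_j$. Finally, $U_j$ is a finite-dimensional subspace of $\ell^1$, so for large $L_{j+1}$ the entries from $L_{j+1}$ on carry at most $1/8$ of the norm.

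Property (a) implies
\begin{equation}\label{add}
\Big\|\sum_jx^{(j)}\Big\|_1\ge\frac12\sum_j\|x^{(j)}\|_1\qquad\text{for }x^{(j)}\in U_j .
\end{equation}

2. Let $b=\prod_jb_j$, let $y$ be a sequence of rank $K$ with $B_y=b$, and put
\[
h=\sum_jh^{(j)},\qquad h^{(j)}=\frac{s_j(1-\lambda_j^2)}{b_j(\lambda_j)^2}\,(\lambda_j^k)_{k\ge0}\in U_j .
\]
For $t>0$ the sequence $ty+h$ has rank $N$. The Hankel matrix of $T_{b^2}^Th$ is $\sum_js_jc_j\kappa_{\lambda_j}\kappa_{\lambda_j}^T$, where $c_j=\prod_{i\ne j}b_i(\lambda_j)^2\in[0,1]$. By (b), the Gram matrix of the $\kappa_{\lambda_j}$ has norm at most $2$. Hence $\sigma_{j-K}(T_{b^2}^Th)\le2s_j$, and \eqref{lim1} gives $\sigma_j(ty+h)<3s_j$ for large $t$.

3. Suppose that $T_{b^2}^T(h-e)=0$. Since $b$ has real coefficients, this means $e-h\in\cM_{b^2}=\sum_j\cM_{b_j^2}$. Thus $e=\sum_je^{(j)}$ with $e^{(j)}\in h^{(j)}+\cM_{b_j^2}\subset U_j$. The functional $[\,\cdot\,,b_j^2\eta_{r_j}]$ vanishes on $\cM_{b_j^2}$. So (c) and Lemma \ref{vdc} give
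\[
\frac{s_j}2\le s_j(1-\lambda_j^2)\eta_{r_j}(\lambda_j)=[e^{(j)},b_j^2\eta_{r_j}]\le\frac{C\|e^{(j)}\|_1}{\sqrt{n_j+1}} .
\]
By \eqref{add}, $\|e\|_1\ge c\sum_js_j\sqrt{n_j+1}$. In view of \eqref{lim2} and \eqref{alloc}, the sequence $f=(ty+h)/3$ has the required properties for large $t$. \hfill$\Box$

\medskip\noindent
\textbf{Example 2 (proof of Theorem \ref{low}(2)).}
The Hankel matrix of the monomial $z^{d-1}$ has $d$ singular values equal to $1$, and the others vanish. We first show
\begin{equation}\label{delay}
E_{j,2}(z^{d-1})^2\ge1-j/d .
\end{equation}
Lower bounds of this kind are due to Baratchart et al.\ \cite{BBCCZ}. Let $g\in\cE_j$ and $B=B_g$. Then $T_B^Tg=0$ and $\sum_kk|B_k|^2=\deg B\le j$. Hence
\[
\|z^{d-1}-g\|_2^2\ge\|T_B^Tz^{d-1}\|_2^2=\sum_{k<d}|B_k|^2\ge1-j/d .
\]
Taking $f=sz^{d-1}$ with $s\uparrow s_n$ and $d\to\infty$ shows that the supremum in the theorem is at least $s_n$.

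Now let $d=n-l$. Apply Lemma \ref{large} with $y=z^{l-1}$ (or $y=0$ if $l=0$) and $h=z^{2l+d-1}$. Here $b=z^l$ and $T_{b^2}^Th=z^{d-1}$. By \eqref{lim1}, $\limsup_t\sigma_l(ty+h)\le1$ and $\sigma_n(ty+h)\to0$. Since $T_{b^2}^T$ is a contraction, \eqref{lim2} and \eqref{delay} give
\[
\liminf_{t\to\infty}E_{K,2}(ty+h)\ge E_{K-l,2}(z^{d-1})\ge\sqrt{1-\frac{K-l}{n-l}}=\sqrt\delta .
\]
Taking $f=s(ty+h)$ with $s<s_l$, and letting first $t\to\infty$ and then $s\uparrow s_l$, shows that the supremum is at least $\sqrt\delta\,s_l$. \hfill$\Box$

\end{document}
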